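\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\plain}{\textsc{Plain-CG}}
\newcommand{\sscg}{\textsc{SS-CG}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normi}[1]{\|#1\|_\infty}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Self-stabilizing Conjugate Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Jacobi iteration recovers from a transient fault because it has no memory. The method of choice for symmetric positive definite systems, conjugate gradients (CG), owes its speed to its memory. It has been known since the 1970s that CG started from a wrong state may converge only linearly.

We determine the rate exactly, in exact arithmetic, for every symmetric positive definite matrix and every initial state of the locally optimal form of CG. The method conserves the spectrum of a rank-two perturbation of the matrix. Its rate is given by the Green's function of the intervals joining the perturbed eigenvalues to the true ones. Thus a fault is never forgotten. The worst rate at condition number $\kappa$ is $1-4/\kappa+O(\kappa^{-2})$, and orthogonality tests on a bounded number of consecutive iterates cannot restore acceleration.

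We then give a randomized self-stabilizing variant, \sscg, for synchronous systems with exact arithmetic and global sums. It stores a constant number of values per node and needs no information about the spectrum. From any state, for a fixed and uncorrupted right-hand side, it almost surely achieves in $3m$ iterations the optimal worst-case bound of $m$ fault-free iterations on the same matrix. It also tracks inputs that keep changing within a bounded range, with a limiting output radius at most five times the best possible.
\end{abstract}

\section{Introduction}

A network that solves a linear system $Wu=v$ continuously has to cope with changing inputs and with faults that overwrite its memory. Hoch, Bickson and Dolev \cite{HBD,BHAD} posed this task as a problem of self-stabilization. They proved that for a normalized diagonally dominant $W$, the Jacobi iteration approaches a small neighborhood of the solution from every initial state.

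Every state of the Jacobi iteration is a legitimate starting point, so a fault does not affect its rate. The situation is different for conjugate gradients \cite{HS}. This method solves every symmetric positive definite system, needs $O(\sqrt\kappa)$ iterations per digit at condition number $\kappa$, exploits clustered eigenvalues, and has no parameters. All of these properties are proved from orthogonality to \emph{all} earlier residuals, which the method no longer stores. This leads to the question studied here: ``Can the speed of conjugate gradients be made self-stabilizing?''

We answer in three parts. Throughout, $W$ is symmetric positive definite and arithmetic is exact.

First, we find what CG, in its locally optimal form, does from an arbitrary state. The first step defines a symmetric matrix $M_0$, and every later step conjugates it by a reflection. Join the $i$th eigenvalue of $W$ to the $i$th eigenvalue of $M_0$, and let $E$ be the union of the nondegenerate intervals obtained. The method terminates if and only if $E$ is empty. Otherwise, its error after $k$ steps is
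\[
\Theta\bigl(e^{-k\,g_E(0)}\bigr),
\]
where $g_E$ is the Green's function of the complement of $E$ (Theorem~\ref{thm:rate}).

Second, we find how bad this can be. The rate is at most $(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}$, and this value is attained on diagonally dominant rings. For every $N$ there are even runs in which any $N$ consecutive residuals are orthogonal, while the rate remains at least $e^{-4N/\kappa}$ forever (Theorem~\ref{thm:ring}).

Third, we show that one random checksum of the past residuals repairs the method. The resulting algorithm generates the usual CG iterates when there are no faults and the input is fixed. After a fault, it recovers the optimal bound for the given spectrum, including finite termination, at the price of a factor three in the number of iterations (Theorem~\ref{thm:fixed}). Theorem~\ref{thm:track} allows changing inputs, a corrupted copy of the input, and a constant tolerance in the checksum test. Like CG itself, the algorithm uses global sums in addition to messages between neighbors.

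The closest work on the first two parts is classical. Crowder and Wolfe \cite{CW} showed by example that CG with a nonstandard first direction can converge only linearly. Powell \cite{Powell} proved that it either terminates or converges only linearly, and studied conditions for termination. Yuan \cite{Yuan} gave an upper bound on the rate. To our knowledge, the rate itself had not been determined. The asymptotics of \emph{restarted} CG form a different problem, Forsythe's conjecture, for which see \cite{CST}. Our proof borrows from integrable systems. The Lanczos recurrence on the sphere is a form of Ragnisco's discrete Neumann system \cite{Ragnisco}, and the functions $\psi_k^\pm$ used below are the Weyl solutions of finite-gap theory \cite{Teschl}.

The closest work on the third part is the self-stabilizing CG of Sao and Vuduc \cite{SV}. Their periodic correction restores conditions that imply convergence, but it does not come with the convergence bound of CG. Online error detection, as in \cite{Chen}, tests identities between nearby iterates. Karimi and Vavasis \cite{KV} detect loss of independence in nonlinear CG using sums of gradients over blocks of iterations, with reliable bookkeeping. Testing many identities through one random combination is the idea of Freivalds \cite{Freivalds}. Here the checksum itself may be corrupted.

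Section~\ref{sec:model} describes the model and Section~\ref{sec:solution} presents the algorithm. Section~\ref{sec:plain} analyzes CG from an arbitrary state, and Section~\ref{sec:ring} treats the ring. Section~\ref{sec:fixed} analyzes \sscg\ for a fixed input, and Section~\ref{sec:track} extends the analysis to changing inputs. Section~\ref{sec:discussion} closes with a discussion.

\section{Model and Problem Definition}\label{sec:model}

There are $n$ nodes $p_1,\dots,p_n$ and a symmetric positive definite matrix $W$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and $\kappa=\lambda_n/\lambda_1$. Nodes $p_i$ and $p_j$ are neighbors if $W_{ij}\ne0$. Node $p_i$ stores the $i$th entry of every vector. As in \cite{HBD}, variables hold real numbers, and the entries of $W$ belong to the code and cannot be corrupted. We write $\norm{y}$ for the Euclidean norm and $\norm{y}_W^2=\ip{y}{Wy}$.

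Computation proceeds in synchronous \emph{iterations}. In each iteration the nodes read an input vector $I$, perform a constant number of multiplications by $W$ and of global sums or maxima, and update an output vector $O$. The global operations are an addition to the model of \cite{HBD}.

A \emph{configuration} $\mathcal C$ assigns a value to every variable. A run starts in an arbitrary configuration, which represents the state after the last fault. Random numbers drawn during the run are independent of that configuration. The next two definitions follow \cite{HBD}.

\begin{definition}
An input sequence is {\bf $\delta$-bounded} around $v$ if each of its vectors $I$ satisfies $\normi{I-v}\le\delta$.
\end{definition}

\begin{definition}
An algorithm {\bf $\epsilon$-always converges} if, for every configuration $\mathcal C$ and every input sequence that is $\delta$-bounded around some $v$, the output after $\Delta t$ iterations satisfies $\normi{O-u}\le\epsilon(\Delta t,\delta,\mathcal C)$, where $u=W^{-1}v$.
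\end{definition}

There are two benchmarks for $\epsilon$. The first concerns its limit. The input may stay at any corner of the cube around $v$, so an algorithm that is correct on constant inputs has limiting radius at least $\delta\normi{W^{-1}}$. The second concerns speed.

\begin{definition}
The {\bf optimal $m$-step factor} of $W$ is
\[
\omega_m=\min_{\deg P\le m,\ P(0)=1}\ \max_i|P(\lambda_i)| .
\]
\end{definition}

We use the following standard facts \cite{HS,GreenbaumBook}. The residuals of fault-free CG are mutually orthogonal, and $m$ steps multiply the $W$-norm of the error by at most $\omega_m$. For each $m$ there is an initial error for which no polynomial of degree at most $m$ with $P(0)=1$ does better. Moreover,
\[
\omega_m\le2\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^m ,
\]
and $\omega_m=0$ if $W$ has at most $m$ distinct eigenvalues. Our goal is to approach both benchmarks from every configuration.

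\section{The Proposed Solution}\label{sec:solution}

We start from a form of CG that makes sense in every state, the locally optimal or memory gradient form \cite{MC}. Its state is an approximation $x$ and the previous step $d$. For a right-hand side $b$ and residual $r=b-Wx$, put
\[
\mathrm{Step}(r,d)=\mathop{\mathrm{argmin}}_{y\in\mathrm{span}\{r,d\}}\Bigl(\tfrac12\ip{y}{Wy}-\ip{r}{y}\Bigr).
\]
This is the step in $\mathrm{span}\{r,d\}$ that minimizes the $W$-norm of the new error. Algorithm \plain\ starts from arbitrary vectors $x_0,d_{-1}$ and sets
\begin{equation}\label{eq:plain}
r_k=b-Wx_k,\qquad d_k=\mathrm{Step}(r_k,d_{k-1}),\qquad x_{k+1}=x_k+d_k .
\end{equation}
For $d_{-1}=0$ this is fault-free CG.

Algorithm \sscg, in Figure~\ref{fig:alg}, adds a checksum $s$, which is a random combination of the normalized past residuals. In a fault-free run every new residual is orthogonal to $s$. The scalar $h$, kept at one designated node, accumulates the violations and is compared with a tolerance $\tau\in[0,1/4)$ fixed in the code. The algorithm works on a stored copy $b$ of the input. We write $\hat r=r/\norm r$, with $\hat0=0$.

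\begin{figure}[t]
\hrule\smallskip
\noindent Algorithm \sscg
\smallskip\hrule
\begin{tabbing}
\texttt{00:} \=\quad\=\quad\=\kill
\texttt{01:}\>In every iteration {\bf do}:\\[1mm]
\>\>\textit{/* output the best approximation available */}\\
\texttt{02:}\>\>$r:=b-Wx$;\\
\texttt{03:}\>\>{\bf if} $\normi{r}\le\normi{b-WO}$ {\bf then} $O:=x$;\\[1mm]
\>\>\textit{/* restart if orthogonality fails or the input has drifted */}\\
\texttt{04:}\>\>$h:=|h|+\ip{s}{\hat r}^2$;\\
\texttt{05:}\>\>{\bf if} $h>\tau^2$ {\bf or} $\normi{I-b}>\normi{b-WO}$ {\bf then}\\
\texttt{06:}\>\>\>$b:=I$; \ $r:=b-Wx$; \ $d:=0$; \ $s:=0$; \ $h:=0$;\\[1mm]
\>\>\textit{/* extend the checksum and take a step */}\\
\texttt{07:}\>\>$s:=s+\xi\hat r$, for a fresh standard Gaussian scalar $\xi$;\\
\texttt{08:}\>\>$d:=\mathrm{Step}(r,d)$; \ $x:=x+d$;\\[1mm]
\texttt{09:}\>{\bf od}.
\end{tabbing}
\hrule
\caption{Self-stabilizing conjugate gradients.}\label{fig:alg}
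\end{figure}

\begin{remark}
A configuration consists of $b,x,d,s,O$ and $h$. There is no iteration counter, restart period or eigenvalue estimate. The designated node draws $\xi$ and distributes it by a global sum.
\end{remark}

\begin{remark}\label{rem:clean}
Call an execution of Line~\texttt{06} a \emph{restart}. From one restart to the next, the algorithm runs fault-free CG. Each residual is then orthogonal to $s$, so $h$ remains $0$. Hence every restart after the first is caused by the second condition of Line~\texttt{05}.
\end{remark}

\section{Analysis of Plain Conjugate Gradients}\label{sec:plain}

Consider a run of \eqref{eq:plain} with $r_0\ne0$. Put $e_k=W^{-1}r_k$ and
\[
F_k=\norm{e_k}_W^2,\qquad D_k=\norm{d_k}_W^2,\qquad \sigma_k=\norm{r_k}^2 .
\]
The run \emph{terminates} if some $r_k$ is zero. All later residuals are then zero as well.

\begin{lemma}\label{lem:local}
Suppose $r_k\ne0$. Then $r_{k+1}$ is orthogonal to $r_k$, $d_k$ and $d_{k-1}$, and $D_k=F_k-F_{k+1}\ge\sigma_k/\lambda_n$. If also $k\ge1$, then
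\begin{align}
\frac{r_k}{\sigma_k}&=\frac{d_k}{D_k}-\frac{d_{k-1}}{D_{k-1}},\label{eq:two}\\
\frac{Wr_k}{\sigma_k}&=\frac{r_k-r_{k+1}}{D_k}+\frac{r_k-r_{k-1}}{D_{k-1}}.\label{eq:three}
\end{align}
\end{lemma}

\begin{proof}
The orthogonality relations are the optimality conditions for $d_k$. They show that $e_k=e_{k+1}+d_k$ is a $W$-orthogonal sum, so $D_k=F_k-F_{k+1}$. The best step along $r_k$ alone decreases $F_k$ by $\sigma_k^2/\ip{r_k}{Wr_k}\ge\sigma_k/\lambda_n$.

Let $k\ge1$. From $Wd_j=r_j-r_{j+1}$ and the orthogonality relations,
\[
\ip{d_{k-1}}{Wd_k}=0,\qquad \ip{r_k}{Wd_k}=\sigma_k,\qquad \ip{r_k}{Wd_{k-1}}=-\sigma_k .
\]
Thus $d_k,d_{k-1}$ form a $W$-orthogonal basis of $\mathrm{span}\{r_k,d_{k-1}\}$. Expanding $r_k$ in this basis gives \eqref{eq:two}, and multiplying by $W$ gives \eqref{eq:three}.
\qed\end{proof}

By \eqref{eq:two}, the directions $y_k=\sigma_kd_k/D_k$ satisfy $y_k=r_k+(\sigma_k/\sigma_{k-1})y_{k-1}$. So after its first step, \plain\ obeys the textbook CG recurrences. Taking the inner product of \eqref{eq:three} with $r_k$, we also get
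\begin{equation}\label{eq:a}
a_k:=\frac{\ip{r_k}{Wr_k}}{\sigma_k}=\sigma_k\Bigl(\frac1{D_k}+\frac1{D_{k-1}}\Bigr).
\end{equation}

The effect of the initial state is carried by the following matrix, defined whenever $r_k\ne0$:
\[
M_k=W+\frac{2}{D_k}\bigl(r_kr_{k+1}^T+r_{k+1}r_k^T\bigr).
\]

\begin{lemma}\label{lem:lax}
All the matrices $M_k$ have the same eigenvalues $\mu_1\le\dots\le\mu_n$. Furthermore, $\det M_k=\det W$, and with $\theta=\norm{e_{k+1}}_W/\norm{e_k}_W<1$,
\begin{equation}\label{eq:sandwich}
\frac{1-\theta}{1+\theta}\,W\preceq M_k\preceq\frac{1+\theta}{1-\theta}\,W .
\end{equation}
\end{lemma}

\begin{proof}
Let $k\ge1$ and $r_k\neq0$. Consider the reflection $S=\Id-2r_kr_k^T/\sigma_k$. By \eqref{eq:three} and \eqref{eq:a},
\[
w:=(W-a_k)r_k=-\sigma_k\Bigl(\frac{r_{k+1}}{D_k}+\frac{r_{k-1}}{D_{k-1}}\Bigr).
\]
Therefore
\[
SWS=W-\frac2{\sigma_k}(r_kw^T+wr_k^T)=W+(M_k-W)+(M_{k-1}-W).
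\]
Since $Sr_k=-r_k$ and $Sr_{k-1}=r_{k-1}$, we have $S(M_{k-1}-W)S=-(M_{k-1}-W)$. Adding the two identities gives $SM_{k-1}S=M_k$.

Now let $k\ge0$. If $r_{k+1}=0$ then $M_k=W$. Otherwise, the vectors $W^{-1/2}r_k$ and $W^{-1/2}r_{k+1}$ have squared norms $F_k$ and $F_{k+1}$, and inner product
\begin{equation}\label{eq:cross}
\ip{e_k}{r_{k+1}}=F_{k+1}.
\end{equation}
Hence $W^{-1/2}M_kW^{-1/2}$ has the two eigenvalues
\[
1+\frac{2\bigl(F_{k+1}\pm\sqrt{F_kF_{k+1}}\bigr)}{F_k-F_{k+1}}=\Bigl(\frac{1+\theta}{1-\theta}\Bigr)^{\pm1},
\]
and all its other eigenvalues equal $1$.
\qed\end{proof}

\begin{definition}
The {\bf band set} $E$ of the run is the union, over all $i$ with $\lambda_i\ne\mu_i$, of the closed interval with endpoints $\lambda_i$ and $\mu_i$.
\end{definition}

By \eqref{eq:sandwich}, $E\subset(0,\infty)$. For nonempty $E$, let $g_E(z,w)$ be the Green's function of the complement of $E$ in the Riemann sphere, with pole at $w$. It is symmetric in $z$ and $w$, and it extends continuously by $0$ to $E$ \cite{Ransford}. We write $g_E(z)=g_E(z,\infty)$. This function is harmonic on $\mathbb C\setminus E$ and equals $\log|z|+O(1)$ near infinity. It decreases when $E$ grows, and for a single interval
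\begin{equation}\label{eq:interval}
e^{-g_{[\alpha,\beta]}(0)}=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}.
\end{equation}

\begin{theorem}\label{thm:rate}
Let $W$ be symmetric positive definite, and run \plain\ from any state with $r_0\ne0$. The run terminates if and only if $M_0$ and $W$ have the same eigenvalues, counted with multiplicity. If it does not terminate, there is a constant $C$, depending on $W$ and the initial state, such that for all $k\ge0$,
\[
C^{-1}e^{-k\,g_E(0)}\le\frac{\norm{e_k}_W}{\norm{e_0}_W}\le C\,e^{-k\,g_E(0)} .
\]
\end{theorem}

\begin{proof}
If $r_k\ne0=r_{k+1}$ then $M_k=W$, so the eigenvalues agree by Lemma~\ref{lem:lax}. Assume from now on that the run does not terminate. We show that $E\ne\emptyset$ and prove the estimate. The plan is to express $F_0/F_k$ as the value at $0$ of a meromorphic function that has modulus $1$ on $E$, a pole of order $2k$ at infinity, and a bounded number of other zeros and poles.

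\smallskip\noindent\emph{Step 1: a square root.}
Let
\[
\Lambda(z)=\frac{\det(z-M_k)}{\det(z-W)}=\prod_{i=1}^n\frac{z-\mu_i}{z-\lambda_i},
\]
which does not depend on $k$. The matrix $M_k-W$ has one positive and one negative eigenvalue. So the numbers of $\lambda_i$ and of $\mu_i$ below a real point differ by at most one. Away from the eigenvalues, $\Lambda$ is therefore negative exactly where these numbers differ, that is, between $\lambda_i$ and $\mu_i$ for some $i$. Thus $E$ is the closure of $\{x\in\mathbb R:\Lambda(x)<0\}$.

Let $[\alpha_j,\beta_j]$ be the components of $E$, if any. Their endpoints are exactly the zeros and poles of $\Lambda$ of odd order. Hence
\[
\Lambda(z)=R(z)^2\prod_j\frac{z-\alpha_j}{z-\beta_j}
\]
for a rational function $R$. Each factor of the product has an analytic square root outside its own interval. So $\Lambda$ has a meromorphic square root $\sqrt\Lambda$ on $\Omega=(\mathbb C\cup\{\infty\})\setminus E$, with value $1$ at infinity. By Lemma~\ref{lem:lax}, $\Lambda$ is positive on $(-\infty,0]$ and $\Lambda(0)=1$. Consequently $\sqrt\Lambda(0)=1$.

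\smallskip\noindent\emph{Step 2: a scalar recurrence.}
Define
\[
U_k(z)=r_k^T(z-W)^{-1}r_k,\qquad T_k(z)=1-\frac2{D_k}\,r_k^T(z-W)^{-1}r_{k+1}.
\]
The determinant formula for a rank-two update gives
\begin{equation}\label{eq:det}
T_k^2-\Lambda=4U_kU_{k+1}/D_k^2 .
\end{equation}
Multiplying \eqref{eq:three} on the left by $r_k^T(z-W)^{-1}$ and using \eqref{eq:a} gives, for $k\ge1$,
\begin{equation}\label{eq:sum}
T_k+T_{k-1}=2(z-a_k)U_k/\sigma_k .
\end{equation}
For each choice of sign, define meromorphic functions on $\Omega$ by
\[
\psi_0^\pm=1,\qquad \psi_{k+1}^\pm=\frac{D_k(T_k\pm\sqrt\Lambda)}{2U_k}\,\psi_k^\pm .
\]
By \eqref{eq:det}, none of them vanishes identically, and
\[
\psi_k^+\psi_k^-=\frac{U_k}{U_0},\qquad
\psi_{k-1}^\pm=\frac{D_{k-1}(T_{k-1}\mp\sqrt\Lambda)}{2U_k}\,\psi_k^\pm .
\]
Together with \eqref{eq:sum}, this yields
\[
\frac{\psi_{k+1}^\pm}{D_k}+\frac{\psi_{k-1}^\pm}{D_{k-1}}=\frac{z-a_k}{\sigma_k}\,\psi_k^\pm .
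\]
So $\psi_k^\pm$ is a combination of $1$ and $\psi_1^\pm$ with polynomial coefficients. Its finite poles are among those of $\psi_1^\pm$, and their orders are no larger.

\smallskip\noindent\emph{Step 3: the function $\Phi_k$.}
Put
\[
\Phi_k=\frac{\psi_k^+}{\psi_k^-}=\prod_{j=0}^{k-1}f_j,\qquad f_j=\frac{T_j+\sqrt\Lambda}{T_j-\sqrt\Lambda}.
\]
It has four properties.

(a) \emph{$\Phi_k(0)=F_0/F_k$.} Indeed, \eqref{eq:cross} gives $T_j(0)=(F_j+F_{j+1})/(F_j-F_{j+1})$, so $f_j(0)=F_j/F_{j+1}$.

(b) \emph{$\Phi_k$ has a pole of order $2k$ at infinity.} By \eqref{eq:det}, $f_j=D_j^2(T_j+\sqrt\Lambda)^2/(4U_jU_{j+1})$. At infinity, $T_j+\sqrt\Lambda\to2$ and $U_j\sim\sigma_j/z$.

(c) \emph{$|\Phi_k(z)|\to1$ as $z$ tends to any point of $E$.} The real rational function $T_j^2/\Lambda$ is nonpositive or infinite at every point of $E$. So every limit value of $\zeta=T_j/\sqrt\Lambda$ there is imaginary or infinite, and $f_j=(\zeta+1)/(\zeta-1)$.

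(d) \emph{The finite zeros and poles of $\Phi_k$ in $\Omega$ lie in $[\lambda_1,\lambda_n]$, and their total multiplicity is bounded independently of $k$.} To see this, write
\[
\Phi_k=(\psi_k^+)^2\,U_0/U_k,\qquad 1/\Phi_k=(\psi_k^-)^2\,U_0/U_k .
\]
Each $U_k$ is a nonzero combination of the functions $1/(z-\lambda_i)$ with nonnegative coefficients. It has at most $n$ finite zeros and at most $n$ poles, all in $[\lambda_1,\lambda_n]$. The finitely many finite poles of $\psi_1^\pm$ are eigenvalues of $W$ or zeros of $U_0$. Step 2 now gives the claim.

\smallskip\noindent\emph{Step 4: conclusion.}
If $E$ were empty, $\Phi_k$ would be rational, and by (b) it would have at least $2k$ finite zeros. For large $k$ this contradicts (d). Hence $E\ne\emptyset$, and the two lists of eigenvalues differ.

Consider the function
\[
\log|\Phi_k(z)|-2k\,g_E(z)-\sum_{\text{poles }w}g_E(z,w)+\sum_{\text{zeros }w}g_E(z,w),
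\]
where the sums run over the finite poles and zeros of $\Phi_k$, with multiplicity. Its singularities cancel, so it is harmonic on all of $\Omega$. By (c) it tends to $0$ on $E$. By the maximum principle it vanishes identically.

Evaluate it at $z=0$. The function $w\mapsto g_E(0,w)$ is continuous, hence bounded, on $[\lambda_1,\lambda_n]$. By (a) and (d), $\log(F_0/F_k)-2k\,g_E(0)$ is bounded independently of $k$.
\qed\end{proof}

We call $e^{-g_E(0)}$ the \emph{rate} of a nonterminating run. It is fixed by the first step, and no amount of further iteration improves it. The next statement bounds it in two ways.

\begin{corollary}\label{cor:bounds}
Consider a nonterminating run of \plain.
\begin{enumerate}
\item Its rate is at most $(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$, where $\kappa'=\max(\lambda_n,\mu_n)/\min(\lambda_1,\mu_1)$. If any single step multiplies the $W$-norm of the error by $\theta$, then $\kappa'\le\kappa\,(1+\theta)^2/(1-\theta)^2$.
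\item Its rate is at most $\rho_*(\kappa)=(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first part follows from \eqref{eq:interval}, the monotonicity of $g_E$, and \eqref{eq:sandwich}.

For the second, let $K=(\kappa+1)^2/(4\kappa)$ and $t_k=F_{k+1}/D_k$. The Kantorovich inequality states that $\ip{r_k}{Wr_k}F_k\le K\sigma_k^2$. By \eqref{eq:a}, this is $t_{k-1}+t_k\le K-1$. Now $F_{k+1}/F_k=t_k/(1+t_k)$, and $\log(t/(1+t))$ is increasing and concave. Hence $F_{k+1}/F_{k-1}\le\bigl((K-1)/(K+1)\bigr)^2=\rho_*(\kappa)^4$.
\qed\end{proof}

The first part explains why many faults are mild: one good step, at any time, guarantees an accelerated rate. The second part is elementary, and two-step estimates of this kind are known for eigenvalue computations \cite{Ovt}. We show next that it is attained.

\section{Case Study: A Ring}\label{sec:ring}

Fix integers $N\ge2$ and $q\ge3$, and let $n=qN$. Identify $\mathbb R^n$ with the sequences satisfying $y_{i+n}=-y_i$, and let $Z$ be the shift $(Zy)_i=y_{i-1}$. This is an orthogonal matrix whose eigenvalues are the $n$th roots of $-1$. Set
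\[
\rho=\cos(\pi/q)^{1/N},\qquad W=(\Id-\rho Z)^T(\Id-\rho Z)=(1+\rho^2)\Id-\rho(Z+Z^T).
\]
The network is a ring in which one edge has the opposite sign to the others. The matrix is normalized diagonally dominant in the sense of \cite{HBD}, since $1+\rho^2>\max(1,2\rho)$. The slow run is a wave traveling around this ring.

\begin{theorem}\label{thm:ring}
For this matrix $n^2/16\le\kappa\le n^2/2$, and \plain\ has a run with the following properties.
\begin{enumerate}
\item Any $N$ consecutive residuals are orthogonal, any $N$ consecutive steps are $W$-orthogonal, and every residual is orthogonal to the preceding $N$ steps.
\item $\norm{e_k}_W=\rho^k\norm{e_0}_W>0$ for all $k$, and $\rho\ge e^{-4N/\kappa}$.
\item If $N=2$, then $\rho=\rho_*(\kappa)=1-4/\kappa+O(\kappa^{-2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi=\pi/q$. Put $y_i=\cos(\pi i/n)$ if $N$ divides $i$, and $y_i=0$ otherwise. Then $\ip{Z^ly}{y}=0$ unless $N$ divides $l$, and $\ip{Z^{aN}y}{y}=\frac q2\cos(a\varphi)$. For all integers $k$ define
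\[
r_k=(\rho Z)^ky,\qquad x_k=W^{-1}(b-r_k),\qquad d_k=x_{k+1}-x_k .
\]
All the matrices involved commute, so $d_k=(\Id-\rho Z^T)^{-1}r_k$. Since $d_k=\rho Zd_{k-1}$, this gives $d_k=r_k+\rho^2d_{k-1}$.

Expand $(\Id-\rho Z^T)^{-1}$ as a geometric series. For $1\le j\le N$,
\[
\ip{r_{k+j}}{d_k}=\rho^{2k}\sum_{l\ge j}\rho^l\ip{Z^ly}{y}
=\frac q2\,\rho^{2k}\,\mathrm{Re}\sum_{a\ge1}\bigl(e^{\mathrm i\varphi}\cos\varphi\bigr)^a=0,
\]
because the last series equals $\mathrm i\cot\varphi$. Also $\ip{r_{k+j}}{r_k}=0$ for $1\le j<N$. For the same $j$, $\ip{Wd_{k+j}}{d_k}=\ip{r_{k+j}-r_{k+j+1}}{d_k}=0$.

In particular, $d_k\in\mathrm{span}\{r_k,d_{k-1}\}$, and $r_{k+1}$ is orthogonal to this span. So the sequence is the run of \plain\ from $(x_0,d_{-1})$, and the first property holds. As $Z$ is orthogonal and commutes with $W$, we have $\norm{e_k}_W=\rho^k\norm{e_0}_W$.

The function $-x^{-2}\log\cos x$ increases on $(0,\pi/3]$. Hence
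\[
1-\rho\le\log(1/\rho)\le\frac{9\log2}{q^2N}\le\frac{7N}{n^2}.
\]
We have $\lambda_1=(1-\rho)^2+4\rho\sin^2(\pi/2n)$ and $1\le\lambda_n\le(1+\rho)^2$. Since $N\le n/3$, it follows that $\lambda_1\le(49/9+\pi^2)/n^2$, so $\kappa\ge n^2/16$. Since $\rho\ge2^{-1/2}$, we have $(1+\rho)^2/(4\rho)\le9/8$. Together with $\sin(\pi/2n)\ge3/(2n)$, this gives $\kappa\le n^2/2$. Therefore $\log(1/\rho)\le4N/\kappa$.

If $N=2$, the extreme eigenvalues are $1+\rho^2\pm2\rho\cos(\pi/n)$, and $2\cos^2(\pi/n)=1+\rho^2$. Thus $\bigl((\kappa-1)/(\kappa+1)\bigr)^2=2\rho^2/(1+\rho^2)$, which rearranges to $\rho=\rho_*(\kappa)$.
\qed\end{proof}

On this ring fault-free CG finishes within $n$ steps, whereas the corrupted run spends $\Omega(n^2/N)$ steps on every digit. No test of orthogonality or conjugacy among $N$ consecutive iterates ever fails. Minimizing over the residual and the last $N-1$ steps does not help either, because by the first property that method admits the same run. Remedies of these two kinds need $N=\Omega(\sqrt\kappa)$ to guarantee acceleration.

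\section{Analysis of SS-CG}\label{sec:fixed}

Two facts make the checksum work. The first is that orthogonality is needed only among residuals produced \emph{after} the fault. For a run of \plain, call $r_a,\dots,r_{a+2m}$ a \emph{window}, where $a\ge0$ and $m\ge1$.

\begin{definition}
A window is {\bf good} if $r_{a+2m}=0$, or if the Gram matrix $G$ of $\hat r_a,\dots,\hat r_{a+2m}$ satisfies $G\succeq\frac12\Id$.
\end{definition}

\begin{lemma}\label{lem:window}
In any run of \plain, a good window satisfies
\[
\norm{r_{a+2m}}\le\sqrt2\,\kappa\,\omega_m\norm{r_0}.
\]
If the residuals of a window are mutually orthogonal, then $\norm{e_{a+2m}}_W\le\omega_m\norm{e_0}_W$.
\end{lemma}

\begin{proof}
Let $k=a+2m$, and assume $r_k\ne0$. Let $P$ attain $\omega_m$. By \eqref{eq:three}, for $a<j<k$ the vector $Wr_j$ is a combination of $r_{j-1},r_j,r_{j+1}$ whose coefficients sum to zero. Applying this repeatedly from the middle of the window gives
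\begin{equation}\label{eq:affine}
P(W)\,r_{a+m}=\sum_{j=a}^kc_jr_j,\qquad\sum_{j=a}^kc_j=P(0)=1 .
\end{equation}

Since $r_j\perp d_{j-1}$, equation \eqref{eq:two} gives $\norm{d_j/D_j}^2=1/\sigma_j+\norm{d_{j-1}/D_{j-1}}^2$ for $1\le j\le k$. Also $\ip{r_0}{d_0}=D_0$, so $\norm{d_0/D_0}^2\ge1/\sigma_0$. Hence for every $i\le k$,
\begin{equation}\label{eq:harm}
\sum_{j=0}^i\frac1{\sigma_j}\le\frac{\norm{d_i}^2}{D_i^2}\le\frac1{\lambda_1D_i}\le\frac\kappa{\sigma_i}.
\end{equation}
In particular $\sigma_i\le\kappa\sigma_0$. For a good window, the Cauchy--Schwarz inequality, \eqref{eq:affine} and \eqref{eq:harm} give
\[
1\le\Bigl(\sum_{j=a}^kc_j^2\sigma_j\Bigr)\Bigl(\sum_{j=a}^k\frac1{\sigma_j}\Bigr)
\le2\norm{P(W)r_{a+m}}^2\,\frac\kappa{\sigma_k}
\le2\kappa^2\omega_m^2\,\frac{\sigma_0}{\sigma_k}.
\]
This is the first claim.

Now suppose the window is orthogonal. Starting from $r_k\perp d_{k-1}$, downward induction with \eqref{eq:two} shows that $r_k\perp d_j$ for $a\le j<k$. So $e_k$ is $W$-orthogonal to these steps. By \eqref{eq:affine}, $P(W)e_{a+m}=\sum_jc_je_j$ is $e_k$ plus a combination of these steps. Therefore $\norm{e_k}_W\le\norm{P(W)e_{a+m}}_W\le\omega_m\norm{e_0}_W$.
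\qed\end{proof}

The second fact is that a corrupted checksum is unlikely to hide a loss of orthogonality. Number the iterations of \sscg\ from $0$. Let $b_0$ and $s_0$ be the initial values of $b$ and $s$, and let $k^*$ be the iteration of the first restart, or $\infty$ if there is none. From now on, $x_k$ and $r_k$ refer to the run of \plain\ with right-hand side $b_0$ from the initial values of $x$ and $d$. That run is determined by the initial configuration. For $k\le k^*$, Line~\texttt{02} of iteration $k$ computes $r_k$.

\begin{lemma}\label{lem:detect}
Let $m,\ell\ge1$. If none of the windows starting at $a=0,2m,\dots,2m(\ell-1)$ is good, then $\Pr[k^*>2m\ell]\le(4\tau)^\ell$. If $\tau=0$ and $r_0,\dots,r_{2m}$ are not mutually orthogonal, then $k^*\le2m$ almost surely.
\end{lemma}

\begin{proof}
Let $\xi_j$ be the Gaussian drawn in iteration $j$, and put
\[
X_k=\ip{s_0}{\hat r_k}+\sum_{j<k}\xi_j\ip{\hat r_j}{\hat r_k}.
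\]
Whatever the inputs and the initial $h$, the event $k^*>t$ implies $\sum_{k\le t}X_k^2\le\tau^2$.

Fix a window, and let $L$ be the strictly lower triangular part of its Gram matrix, with the zero first row and zero last column removed. Conditionally on all $\xi_j$ with $j<a$,
\[
X:=(X_{a+1},\dots,X_{a+2m})^T=c+L\,(\xi_a,\dots,\xi_{a+2m-1})^T
\]
for a fixed vector $c$. The component of $X$ along a top left singular vector of $L$ is Gaussian, with standard deviation equal to the operator norm $\norm L$. If $L\ne0$, the conditional probability that $\norm X\le\tau$ is therefore at most
\[
\frac{2\tau}{\sqrt{2\pi}\,\norm L}.
\]
This proves the second claim.

If the window is not good, then $2\norm L\ge\norm{G-\Id}>1/2$, and the probability is at most $4\tau$. The corresponding events for earlier windows depend only on the $\xi_j$ with $j<a$. So the $\ell$ bounds multiply.
\qed\end{proof}

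\begin{theorem}\label{thm:fixed}
Let $W$ be symmetric positive definite and $\tau=0$. Suppose the input is constantly $v$ and $b_0=v$, while all other variables start with arbitrary values. Almost surely, for every $m\ge1$, the vector $x$ after $3m$ iterations of \sscg\ satisfies
\[
\norm{x-u}_W\le\omega_m\norm{x_0-u}_W .
\]
\end{theorem}

\begin{proof}
The second condition of Line~\texttt{05} never holds, so by Remark~\ref{rem:clean} there is at most one restart. No iteration increases $\norm{x-u}_W$.

If $k^*\le2m$, then iterations $k^*,\dots,k^*+m-1$ are $m$ steps of fault-free CG, and the bound follows. If $k^*>2m$, then by Lemma~\ref{lem:detect}, outside an event of probability zero, $r_0,\dots,r_{2m}$ are mutually orthogonal. In that case Lemma~\ref{lem:window} gives the bound already for $x_{2m}$.
\qed\end{proof}

The algorithm does not have to detect every fault. As long as a fault goes undetected, the run meets the optimal bound at half speed.

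\section{Extension to Changing Inputs}\label{sec:track}

We now let the input change in every iteration, let the stored copy $b$ be corrupted, and allow a positive tolerance. The size of the initial disturbance is measured by
\[
\Gamma=\norm{b_0-Wx_0}+\norm{b_0-v}+\delta\sqrt n .
\]

\begin{theorem}\label{thm:track}
Let $W$ be symmetric positive definite, $0\le\tau<1/4$, and $m,\ell\ge1$. Run \sscg\ from any configuration on any input sequence that is $\delta$-bounded around $v$. With probability at least $1-(4\tau)^\ell$, for all $\Delta t>(2\ell+1)m$ the output after $\Delta t$ iterations satisfies
\[
\normi{O-u}\le\normi{W^{-1}}\bigl(5\delta+3\kappa\,\omega_m\Gamma\bigr).
\]
\end{theorem}

\begin{proof}
Let $\phi=\normi{b-WO}$, for the current values of $b$ and $O$. Only a restart can increase $\phi$.

After the first restart, $b$ is an actual input. Hence $\normi{b-v}\le\delta$ and
\begin{equation}\label{eq:out}
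\normi{v-WO}\le\phi+\delta .
\end{equation}
By Remark~\ref{rem:clean}, any later restart occurs when $\phi<\normi{I-b}\le2\delta$. It therefore leaves $\phi\le4\delta$. So after the first restart, $\max(\phi,4\delta)$ never increases.

Put $t=2m\ell$ and $\eta=\kappa\omega_m\Gamma$. By Lemma~\ref{lem:detect}, with probability at least $1-(4\tau)^\ell$ one of the following two cases holds.

\smallskip\noindent\emph{Case 1: $k^*\le t$.}
Since $F_k$ does not increase, $\norm{r_{k^*}}\le\sqrt\kappa\norm{r_0}$. The residual set by the first restart thus has norm at most $\norm{r_{k^*}}+\norm{I-b_0}\le\sqrt\kappa\,\Gamma$.

If a second restart occurs before iteration $k^*+m$, it leaves $\phi\le4\delta$. Otherwise, Line~\texttt{02} of that iteration sees the result of $m$ fault-free CG steps. That residual has norm at most $\sqrt\kappa\,\omega_m\cdot\sqrt\kappa\,\Gamma=\eta$, so $\phi\le\eta$ after Line~\texttt{03}. Either way, $\phi\le\max(\eta,4\delta)$ from the end of iteration $t+m$ on. By \eqref{eq:out}, $\normi{v-WO}\le5\delta+\eta$ from then on.

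\smallskip\noindent\emph{Case 2: $k^*>t$, and one of the $\ell$ windows is good.}
By Lemma~\ref{lem:window} and Line~\texttt{03}, $\phi\le\sqrt2\,\eta$ when iteration $t$ reaches Line~\texttt{05}. That iteration does not restart, so its input satisfies $\normi{I-b_0}\le\sqrt2\,\eta$. Hence $\normi{b_0-v}\le\delta+\sqrt2\,\eta$.

From then until the first restart, $\normi{v-WO}\le\delta+2\sqrt2\,\eta$. If that restart occurs, it leaves $\phi\le2\delta+2\sqrt2\,\eta$. Afterwards $\phi\le4\delta+2\sqrt2\,\eta$, and \eqref{eq:out} applies.

\smallskip
In both cases $\normi{v-WO}\le5\delta+3\eta$ from the end of iteration $t+m$ on. The theorem follows from $O-u=W^{-1}(WO-v)$.
\qed\end{proof}

For $\tau=0$ we may take $\ell=1$. Then \sscg\ almost surely $\epsilon$-always converges, for $\Delta t\ge4$, with
\[
\epsilon(\Delta t,\delta,\mathcal C)=\normi{W^{-1}}\bigl(5\delta+3\kappa\,\Gamma\,\omega_{\lfloor(\Delta t-1)/3\rfloor}\bigr).
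\]
The limit is five times the benchmark radius of Section~\ref{sec:model}. If the input is constant and $W$ has $m$ distinct eigenvalues, the output is exact after $3m+1$ iterations, from any configuration. An exact zero test is not essential: for $\tau=1/8$, the bound of the theorem fails with probability at most $2^{-\ell}$.

\section{Discussion}\label{sec:discussion}

For a method with memory, converging from every state and converging \emph{quickly} from every state are different requirements. \plain\ meets the first, and a conservation law prevents it from meeting the second. One random checksum closes the gap.

Our algorithm uses randomness and global sums. We do not know whether a deterministic method with a constant number of vectors and scalars can satisfy Theorem~\ref{thm:fixed}. We also do not treat the asynchronous model of \cite{HBD}.

\subsection{Relation to Rounding Error Analysis}

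Greenbaum \cite{Greenbaum} showed that CG with small errors in every step behaves like exact CG on a larger matrix, whose eigenvalues lie in small intervals around those of $W$. Theorem~\ref{thm:rate} is an exact counterpart for a single disturbance of any size: the intervals run from $\lambda_i$ to $\mu_i$, and they determine the rate for all time.

Our results do not cover rounding errors. In floating point, CG loses orthogonality even without faults, so \sscg\ would restart more than once. The cost of those restarts remains to be analyzed.

\subsection{Relation to Nonlinear Optimization}

When nonlinear CG without restarts reaches the region where the objective is nearly quadratic, its state is in general not one that fault-free linear CG would produce. This was the motivation of \cite{CW,Powell}. If the objective is exactly quadratic in that region and the two-dimensional searches are exact, Theorem~\ref{thm:rate} gives the final rate from the first step taken there. For general smooth objectives, and for locally optimal eigenvalue solvers, it suggests studying the limit of the spectrum of $M_k$.

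\end{document}
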